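# On the falsification of the generalized Roy model with multiple treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the testable implications of the generalized Roy model. Units choose among $L$ treatments by additive random utility, the instrument is independent and excluded, and neither the utility shifts nor the distribution of tastes is known. For a binary instrument and an arbitrary outcome, $L$ explicit inequalities characterize the model sharply. Their largest violation is the smallest share of the population that must be discarded for the model to fit. Beyond this case, deciding consistency is NP-complete, both with three instrument values (and unboundedly many treatments) and with three treatments (and unboundedly many instrument and outcome values). When the choice probabilities fill an open set and the outcome densities are smooth in them, the model implies a linear system in local IV densities. With at most four treatments, a strict solution guarantees that the model fits in a neighborhood. With five or more it does not.

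## 1 Introduction

Let an instrument $Z$, a treatment $X$ with $L$ values, and an outcome $Y$ be related by

$$X_i=\arg\max_{x}\{u_x(Z_i)+\epsilon_{ix}\},\tag{1}$$

$$Y_i=Y_i(X_i),\tag{2}$$

where $Z_i$ is independent of the tastes $\epsilon_{ix}$ and the potential outcomes $Y_i(x)$. This is the generalized Roy model, a standard basis for instrumental variables (IV) analysis with unordered treatments (Heckman, Urzua and Vytlacil, 2008; Kline and Walters, 2016). I ask which distributions of $(Y,X,Z)$ it can generate when $u$ and the joint law of tastes and outcomes are unrestricted.

With two treatments the answer is known. The model is equivalent to monotonicity (Vytlacil, 2002), and the first stage reveals its direction. The sharp implication is that the outcome sub-densities are nested (Balke and Pearl, 1997; Heckman and Vytlacil, 2005; Kitagawa, 2015; Coulibaly et al., 2024).

With more treatments, the sharp results I know of start from a given restriction on response types. Equation (1) does not supply one, because the admissible types depend on the unknown $u$. The first stage does not determine them, nor can it refute the model: any positive choice probabilities are those of a logit. The model is therefore a union of response-type models. Even a binary instrument gives $L!$ of them.

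This paper establishes three results about that union.

First, for a binary instrument it is described exactly by $L$ inequalities in identified quantities (Theorem 3.1). They yield a test that is valid in finite samples, with a critical value that does not depend on $L$.

Second, unless $\mathrm P=\mathrm{NP}$, no efficiently checkable characterization covers three instrument values with any number of treatments, or three treatments with any number of instrument and outcome values (Theorem 4.1).

Third, when the instrument moves the choice probabilities smoothly over an open set, the model implies a linear system in the sizes of the choice margins. Its strict form is locally sufficient if and only if $L\le4$ (Theorem 5.1). For three treatments, under a nondegeneracy condition, the system reduces to five inequalities.

**The observable implications:** Suppose that switching on a binary instrument makes some outcomes more frequent under treatment $x$ and others less frequent. By exclusion, some units must have entered $x$ while others left it. The overlap integrals of Miranda (2026) measure how large this turnover must be.

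Under (1), units only move toward treatments whose utility rose by more. The entrants to $x$ must then be supplied by the net losses of less encouraged treatments. Finding a ranking in which every treatment can be supplied turns out to be the two-machine scheduling problem of Johnson (1954), which is solved by sorting.

**Other related work:** The closest papers are Kwon and Roth (2024) and Miranda (2026). They characterize binary instruments under known restrictions, and Miranda also interprets those restrictions through preferences. Bai, Huang and Tabord-Meehan (2024) treat encouragement designs with known targets. Kaido and Ponomarev (2025) treat known support restrictions. Kamat, Norris and Pecenco (2026) take unions over selection primitives after reducing them to a finite-dimensional parameter. Lee and Salanié (2018) and Mountjoy (2022) identify effects with continuous instruments, using restrictions on how instruments enter choices.

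Testing random utility on observed menus or budgets is NP-hard (Smeulders, Cherchye and De Rock, 2021; Chang, Saito and Zhu, 2026). In Theorem 4.1 the difficulty comes from the exclusion restriction, and three alternatives suffice.

Section 2 sets out the model. Sections 3, 4 and 5 treat binary, multivalued and continuous instruments. Section 6 concludes. Proofs are in Appendix A.

## 2 The Roy model: Notation and framework

### 2.1 The model

The treatment takes values in a set $\mathcal X$ with $L\ge2$ elements. The outcome takes values in an arbitrary measurable space $\mathcal Y$. When the set $\mathcal Z$ of instrument values is finite, $K$ denotes its size. Covariates are held fixed.

The data are the laws $P_z$ of $(X,Y)$ given $Z=z$. Let $\phi_{x,z}$ be the density of $B\mapsto P_z(X=x,Y\in B)$ with respect to a measure $\mu$, and let $p_x(z)=P_z(X=x)$.

**Definition 2.1 (Consistency).** The data are *consistent* with the Roy model if there are real numbers $u_x(z)$ and a random element $(\epsilon_x,Y(x))_{x\in\mathcal X}$ such that, for every $z$:

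1. $u_x(z)+\epsilon_x$ almost surely has a unique maximizer $X(z)$;
2. $\big(X(z),Y(X(z))\big)$ has law $P_z$.

The same random element serves for every $z$, which expresses independence and exclusion.

### 2.2 Restrictions on instrument responses

Fix two instrument values and put $d_x=u_x(z')-u_x(z)$. An *incentive ranking* is a strict total order $\prec$ on $\mathcal X$ such that $d_x<d_{x'}$ implies $x\prec x'$. Ties may be broken in any way. The next lemma is a familiar revealed preference argument (see Pakes and Porter, 2024).

**Lemma 2.1.** In a Roy model:

1. Almost surely, $X(z)\ne X(z')$ implies $d_{X(z)}<d_{X(z')}$.
2. For every incentive ranking, treatment $x$ and measurable $B$, the event $E=\{X\prec x\}\cup\{X=x,\,Y\in B\}$ satisfies $P_{z'}(E)\le P_z(E)$.
3. If $p(z)=p(z')$, then $X(z)=X(z')$ almost surely, so $P_z=P_{z'}$.

## 3 The binary instrument case

Let $\mathcal Z=\{0,1\}$. Following Miranda (2026), define the overlap

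$$\Psi_x=\int\min\{\phi_{x,0},\phi_{x,1}\}\,d\mu.$$

At least $a_x=p_x(0)-\Psi_x$ units must leave $x$, and at least $b_x=p_x(1)-\Psi_x$ must enter it. Define the *net change* and the *turnover* of $x$ by

$$\delta_x=b_x-a_x=p_x(1)-p_x(0),\qquad c_x=\min\{a_x,b_x\}.$$

Call $x$ *expanding* if $\delta_x>0$ and *contracting* otherwise. Write $x'\sim x$ if both are expanding or both are contracting, and put

$$D=\max_{x\in\mathcal X}\Big\{c_x-\sum_{x'\sim x,\ c_{x'}<c_x}|\delta_{x'}|\Big\}.\tag{3}$$

**Theorem 3.1 (Sharp implications with a binary instrument).**

1. The data are consistent with the Roy model if and only if
$$c_x\le\sum_{x'\sim x,\ c_{x'}<c_x}|\delta_{x'}|\qquad\text{for every }x\in\mathcal X.\tag{4}$$
2. $D$ is the smallest $\eta\in[0,1]$ such that $P_z=(1-\eta)P_z'+\eta Q_z$ for $z=0,1$, where $(P_0',P_1')$ is consistent and $Q_0,Q_1$ are arbitrary laws.
3. Consistent data can always be generated with the following incentive ranking, from lowest to highest: the contracting treatments by increasing turnover, then the expanding treatments by decreasing turnover.

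In words, each treatment's turnover must be covered by the net changes of treatments that move in the same direction and have less turnover. With two treatments, (4) says that $c_x=0$ for both, which is the nesting condition of Kitagawa (2015).

The following percentages give an example with three treatments and a binary outcome. Each pair lists $Y=0$ and then $Y=1$.

| Treatment | $Z=0$ | $Z=1$ | $\delta_x$ | $c_x$ |
|---|---|---|---|---|
| 1 | 20, 15 | 15, 15 | −5 | 0 |
| 2 | 25, 10 | 10, 20 | −5 | 10 |
| 3 | 15, 15 | 20, 20 | 10 | 0 |

A valid instrument can generate these data, by moving 5 percent of units from 1 to 2, 5 percent from 3 to 2, and 15 percent from 2 to 3. No Roy model can, since $c_2>|\delta_1|$. Here $D$ is 5 percent.

**Comparison with Kwon and Roth (2024) and Miranda (2026):** For a known ranking $\prec$, the sharp condition in those papers can be written $D_\prec=0$, where

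$$D_\prec=\max_x\Big\{b_x+\sum_{x'\prec x}\delta_{x'}\Big\}.\tag{5}$$

Theorem 3.1 shows that $\min_\prec D_\prec=D$. The order in part 3 is Johnson's rule, which Kaplan and Amir (1988) applied to a similar resource problem. What is new is its use to remove the unknown incentives from the IV problem. A rejection based on (5) may only mean that the ranking was wrong. A rejection based on (4) refutes every ranking.

The search over rankings does not raise the critical value of a test. Take independent random samples of sizes $n_0,n_1$ from $P_0,P_1$, with empirical laws $\hat P_0,\hat P_1$. Use independent auxiliary data to choose sets $B_x$, ideally close to $\{\phi_{x,1}>\phi_{x,0}\}$. Set

$$\hat b_x=(\hat P_1-\hat P_0)(X=x,Y\in B_x),\qquad\hat\delta_x=(\hat P_1-\hat P_0)(X=x),\qquad\hat a_x=\hat b_x-\hat\delta_x,$$

and compute $\hat D$ from (3).

**Proposition 3.1.** If the data are consistent, then $\hat D$ is stochastically dominated by the one-sided Kolmogorov–Smirnov statistic for two uniform samples of sizes $n_0,n_1$. This holds for every $L$, every $\mathcal Y$ and every such choice of the $B_x$.

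For any fixed $P_0,P_1$, suppose that $n_0,n_1\to\infty$ and $(P_1-P_0)(X=x,Y\in B_x)\to b_x$ in probability for each $x$. Then $\hat D\to D$ in probability.

Under this last condition, the test that uses Kolmogorov–Smirnov critical values rejects every inconsistent distribution with probability tending to one.

## 4 The multiple instruments case

Consistency can be decided by sorting when $K=2$ or $L=2$. The next result shows that neither bound can be raised. In it, $\mathcal Y$ is finite and the data are given as a table of rational probabilities.

**Theorem 4.1.** Deciding whether the data are consistent with the Roy model is:

1. NP-complete for every fixed $K\ge3$ when $L$ is unbounded, even with a binary outcome;
2. strongly NP-complete for every fixed $L\ge3$ when $K$ and $|\mathcal Y|$ are unbounded.

Miranda (2026) represents testable implications as the feasibility of a linear system. By Theorem 4.1, unless $\mathrm P=\mathrm{NP}$, no such system that can be constructed in polynomial time is sharp for the Roy model in either case.

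Both parts rest on additivity. With three instrument values, the utility change from $z_0$ to $z_2$ is the sum of the two intermediate changes. The three rankings therefore cannot be chosen separately. The proof makes each of many treatments able to supply entrants in one comparison or in another, but not in both. This parallels the hardness of three-machine scheduling (Garey, Johnson and Sethi, 1976), although the reduction is different.

With three treatments, tastes lie in a plane, and an instrument value at which one treatment is never chosen draws a line in it. The outcome can reveal how units are placed relative to any two of the three families of lines. It need not reveal the orientation of the small triangles formed by all three, and these orientations can encode a coloring of a graph.

These are worst-case statements, and the instances contain empty cells. Part 1 uses probabilities of high numerical precision, whereas part 2 does not.

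## 5 The continuous instrument case

### 5.1 A linear system in the sizes of the margins

By Lemma 2.1, $P_z$ can depend on $z$ only through $p(z)$. I take this as checked and write the sub-densities as $\phi_x(y;p)$.

**Assumption 5.1.** The vectors $p(z)$ fill a neighborhood of an interior point $p^0$ of the simplex. The measure $\mu$ is finite. On that neighborhood, $\phi_x(y;p)$ has continuous derivatives in $p$ up to order $L$, bounded uniformly in $(y,p)$.

The data are *locally consistent* at $p^0$ if they are consistent once attention is restricted to the instrument values with $p(z)$ in some neighborhood of $p^0$. No smoothness is imposed on $u$ or on the distribution of tastes.

Let $e_x$ be the coordinate vectors. Define the *local IV densities*

$$\theta_x(x',y)=\frac{d}{dt}\,\phi_x\big(y;\,p^0+t(e_x-e_{x'})\big)\Big|_{t=0}.$$

They integrate to one for $x'\ne x$ and vanish for $x'=x$. For symmetric weights $w=(w_{xx'})_{x\ne x'}$, define

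$$g_{xx'}(y)=\sum_{t\ne x'}w_{x't}\,\big[\theta_x(x',y)-\theta_x(t,y)\big],\qquad x\ne x'.\tag{6}$$

This expression is linear in $w$, and $\int g_{xx'}\,d\mu=w_{xx'}$.

**Theorem 5.1 (Local implications).**

1. Under Assumption 5.1, local consistency at $p^0$ implies that some symmetric $w\ne0$ makes every $g_{xx'}$ nonnegative almost everywhere.
2. Under Assumption 5.1 with $L\le4$, suppose that some symmetric $w$ makes every $g_{xx'}$ bounded below by a positive constant almost everywhere. Then the data are locally consistent at $p^0$.
3. For every $L\ge5$, there are data with a finite outcome that satisfy Assumption 5.1 and the strict condition in part 2, but are not locally consistent at $p^0$.

To read (6), lower $u_{x'}$ slightly in a smooth model. Units leave $x'$ for each $t$ at some rate $w_{x't}$. The rates are symmetric because the same indifferent units move in either direction. The function $g_{xx'}$ is then the outcome sub-density of those who arrive at $x$, so it must be nonnegative.

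Random utility also restricts higher mixed derivatives, as in the Williams–Daly–Zachary theorem (McFadden, 1981). With at most four treatments, the unknown distribution of tastes can be chosen to meet all of these restrictions locally. With five, the curvature of the observed densities can refute the model.

In the model constructed for part 2, $g_{xx'}/w_{xx'}$ is the density of $Y(x)$ among units at the margin between $x$ and $x'$. Each strict solution $w$ thus gives margin-specific outcome distributions that fit the data near $p^0$.

### 5.2 Three treatments

Let $\mathcal X=\{1,2,3\}$. For distinct $x,x'$, let $x''$ be the remaining treatment and put

$$\rho_{xx'}=\operatorname*{ess\,sup}_y\frac{\theta_x(x'',y)}{\theta_x(x',y)}-1.$$

**Corollary 5.1.** Let Assumption 5.1 hold. Suppose that the two local IV densities of each treatment are bounded below by a positive constant and are not equal almost everywhere. Then local consistency at $p^0$ requires

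$$\max\{\rho_{21}\rho_{31},\ \rho_{12}\rho_{32},\ \rho_{13}\rho_{23},\ \rho_{12}\rho_{23}\rho_{31},\ \rho_{13}\rho_{32}\rho_{21}\}\le1,\tag{7}$$

and strict inequality is sufficient.

Positive local IV densities are therefore not enough with three treatments. Their likelihood ratios are jointly bounded.

## 6 Conclusion

The Roy model has testable content even when nothing is known about what the instrument encourages. With a binary instrument, inequalities (4) exhaust that content. With more instrument values and more than two treatments, sharp falsification is NP-complete in general. With smooth continuous variation and at most four treatments, one linear system is locally necessary in its weak form and locally sufficient in its strict form. I have not determined when local models can be joined into a global one, or the complete local restrictions for five or more treatments.

## A Proofs

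### A.1 Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** Suppose $X(z)=x\ne x'=X(z')$. Adding the inequalities $u_x(z)+\epsilon_x>u_{x'}(z)+\epsilon_{x'}$ and $u_{x'}(z')+\epsilon_{x'}>u_x(z')+\epsilon_x$ gives part 1.

For part 2, take a unit that is in $E$ at $z'$. At $z$ it has either the same treatment and outcome or a lower ranked treatment. In both cases it is in $E$ at $z$.

For part 3, $d_{X(z')}-d_{X(z)}$ is nonnegative and has mean zero, so part 1 gives $X(z)=X(z')$. ∎

The next lemma is a form of Johnson's theorem.

**Lemma A.1.** Let $a_x,b_x$ be any real numbers with $\sum a_x=\sum b_x$, and define $\delta_x,c_x,D,D_\prec$ from them. Then $\min_\prec D_\prec=D$, and the order in Theorem 3.1 attains the minimum.

*Proof.* Since $\sum\delta_x=0$,

$$b_x+\sum_{x'\prec x}\delta_{x'}=a_x-\sum_{x'\succ x}\delta_{x'}.\tag{8}$$

Fix an order and a treatment $x$. Let $G=\{x'\sim x:c_{x'}<c_x\}$.

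If $x$ is contracting, let $x^*$ be the lowest ranked contracting treatment with $c_{x^*}\ge c_x$. Then $b_{x^*}\ge c_x$, and every predecessor of $x^*$ is expanding or belongs to $G$. The left side of (8) at $x^*$ is therefore at least $c_x-\sum_{G}|\delta_{x'}|$.

If $x$ is expanding, let $x^*$ be the highest ranked expanding treatment with $c_{x^*}\ge c_x$. The right side of (8) gives the same bound. Hence $D_\prec\ge D$.

In the stated order, the predecessors of a contracting $x$ are contracting and include $G$. The successors of an expanding $x$ are expanding and include $G$. So (8) is at most $c_x-\sum_G|\delta_{x'}|$ for every $x$. ∎

**Proof of Theorem 3.1.** Suppose that $P_z=(1-\eta)P_z'+\eta Q_z$, and let $\prec$ be an incentive ranking of a model for $P'$. Lemma 2.1 gives $P_1(E)-P_0(E)\le\eta$. With $B=\{\phi_{x,1}>\phi_{x,0}\}$ the left side is $b_x+\sum_{x'\prec x}\delta_{x'}$. Thus $\eta\ge D_\prec\ge D$.

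Conversely, number the treatments $1,\dots,L$ in the order of part 3. Let $\bar a_j=\sum_{i\le j}a_i$, $\bar b_j=\sum_{i\le j}b_i$ and $m=\bar a_L=\bar b_L$. By Lemma A.1,

$$D=\max_j(\bar b_j-\bar a_{j-1})\in[0,m].$$

Construct a population with two kinds of units.

- *Stayers.* A mass $\Psi_x$ takes $x$ at both instrument values, with outcome density $\min\{\phi_{x,0},\phi_{x,1}\}/\Psi_x$.
- *Movers.* These are indexed by $t\in(0,m-D]$ with Lebesgue measure. Mover $t$ has $X(0)=i$ if $t\in(\bar a_{i-1},\bar a_i]$, and $X(1)=j$ if $t+D\in(\bar b_{j-1},\bar b_j]$. Since $t+D>\bar a_{i-1}+D\ge\bar b_i$, we have $j>i$. Give $Y(i)$ the density $(\phi_{i,0}-\phi_{i,1})_+/a_i$ and $Y(j)$ the density $(\phi_{j,1}-\phi_{j,0})_+/b_j$.

The other potential outcomes are arbitrary.

To generate these choices, set $u_x(0)=0$ and $u_x(1)=x$. Give each unit taste $0$ for $X(0)$, taste $-1/2$ for $X(1)$ if it is a mover, and taste $-2L$ for the other treatments.

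The population has mass $\sum\Psi_x+m-D=1-D$, and its sub-densities lie below $\phi_{x,z}$. This gives the decomposition with $\eta=D$ and proves part 2. Since $D\ge0$, condition (4) is equivalent to $D=0$, and parts 1 and 3 follow. ∎

**Proof of Proposition 3.1.** Condition on the sets $B_x$, and let $\prec$ be a true incentive ranking. The events $E_x=\{X\prec x\}\cup\{X=x,Y\in B_x\}$ are nested, and $P_1(E_x)\le P_0(E_x)$.

By the quantile transform we may write $\hat P_z(E_x)=G_z(P_z(E_x))$ for all $x$ at once, where $G_0,G_1$ are the empirical distribution functions of independent uniform samples. Lemma A.1 then gives

$$\hat D\le\hat D_\prec=\max_x\{G_1(P_1(E_x))-G_0(P_0(E_x))\}\le\sup_t\{G_1(t)-G_0(t)\}.$$

For the last claim, $(\hat a,\hat b)\to(a,b)$ in probability by Chebyshev's inequality, and $\min_\prec D_\prec$ is continuous in $(a,b)$. ∎

### A.2 Proofs for Section 4

**Membership in NP.** Consistent data are a mixture of the data generated by finitely many profiles $\big((X(z))_z,(Y(x))_x\big)$. By Carathéodory's theorem, $KL|\mathcal Y|+1$ of these profiles suffice. Their list is a certificate, verified by two linear programs. One finds the mixture weights. The other finds common utilities and one taste vector per profile that make each prescribed choice optimal by a margin of one.

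Duplicating an instrument value, or adding a treatment that nobody takes, does not affect consistency. It therefore suffices to prove hardness for $K=3$ and for $L=3$. I use the NP-completeness of Partition and of graph 3-colorability (Garey and Johnson, 1979).

**Proof of Theorem 4.1, part 1.** Let $m_1,\dots,m_n$ be positive integers with even sum $2M$. Partition asks whether some subset of them sums to $M$. Consider the following masses, divided by $6M+\frac12$. The outcome is $1$ in starred cells and $0$ elsewhere.

| Treatment | $z_0$ | $z_1$ | $z_2$ |
|---|---|---|---|
| $x_i$, $i\le n$ | $2m_i$ | $m_i$ | $(1/(2n))^*$ |
| $r$ | $M+\frac12$ | $(2M)^*$ | $M$ |
| $o_1$ | $0$ | $\frac12$ | $0$ |
| $o_2$ | $M$ | $0$ | $M$ |
| $o_3$ | $0$ | $0$ | $2M$ |
| $o_4$ | $0$ | $2M$ | $2M$ |

*Consistency implies a partition.* Normalize $u_r\equiv0$ and write $u_i$ for $u_{x_i}$. Apply Lemma 2.1 with $x$ placed first among its ties. For any pair of instrument values, it shows that $b_x$ is at most the total net loss of the treatments with $d_{x'}<d_x$.

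From $z_0$ to $z_1$ we have $b_r=2M$. The only net losses are $m_i$ for $x_i$ and $M$ for $o_2$. Hence $I=\{i:u_i(z_1)<u_i(z_0)\}$ satisfies $\sum_Im_i\ge M$.

From $z_1$ to $z_2$ we have $b_r=M$. Apart from $r$, the only net losses are less than $m_i$ for $x_i$ and $\frac12$ for $o_1$. By integrality, $J=\{i:u_i(z_2)<u_i(z_1)\}$ satisfies $\sum_Jm_i\ge M$.

From $z_0$ to $z_2$ every $b_{x_i}$ is positive. So the $x_i$ with the smallest utility change lies strictly above some treatment with a net loss, which can only be $r$. Thus $u_i(z_2)>u_i(z_0)$ for all $i$. It follows that $I\cap J=\emptyset$ and $\sum_Im_i=M$.

*A partition implies consistency.* Suppose $\sum_Im_i=M$. Set $u_r=(0,0,0)$. Set $u_i=(0,-1,1)$ for $i\in I$ and $u_i=(0,2,1)$ otherwise. Let $u_{o_k}(z)$ be $0$ where $o_k$ has positive mass and $-10$ elsewhere. Use the following types.

| Indices | Choices at $(z_0,z_1,z_2)$ | Mass | Taste for $x_i$ |
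|---|---|---|---|
| $i\in I$ | $(o_2,x_i,o_2)$ | $m_i$ | $0$ |
| $i\in I$ | $(x_i,r,o_3)$ | $2m_i$ | $1/2$ |
| $i\notin I$ | $(r,x_i,r)$ | $m_i$ | $-3/2$ |
| $i\notin I$ | $(x_i,o_4,o_4)$ | $2m_i$ | $0$ |
| all $i$ | $(r,o_1,x_i)$ | $1/(2n)$ | $-1/2$ |

When they appear in a type, $r$ has taste $0$ and $o_k$ has taste $3$. Treatments that do not appear have taste $-20$. The listed choices are then uniquely optimal, and the masses match the data. No type takes the same treatment in a starred and an unstarred cell, so potential outcomes can be assigned as required. ∎

**Proof of Theorem 4.1, part 2.** Index the three treatments modulo 3. Put $\xi_k=\epsilon_{k+1}-\epsilon_{k+2}$, so that $\xi$ ranges over the plane $\xi_1+\xi_2+\xi_3=0$.

A *line of direction $k$* is an instrument value $z$ at which nobody takes $k$. Its threshold is $\tau(z)=u_{k+2}(z)-u_{k+1}(z)$. A unit has sign $+$ on $z$ if $\xi_k>\tau(z)$, in which case it takes $k+1$. It has sign $-$ if $\xi_k<\tau(z)$, in which case it takes $k+2$.

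A *crossing* $T$ consists of one line of each direction, and $\tau(T)$ is the sum of their thresholds. Signs $+++$ on $T$ are attainable if and only if $\tau(T)<0$. Signs $---$ are attainable if and only if $\tau(T)>0$. Mixed signs are always attainable.

*Step 1: The outcome reveals three marginals.* Take finitely many lines and a distribution $\pi$ of sign vectors on them. Let $\pi_x$ be its marginal on the lines whose direction is not $x$. For each $x$, add an instrument value at which everyone takes $x$. Generate data from $\pi$, letting $Y(x)$ be the unit's signs on the lines whose direction is not $x$.

The indicator of taking $x$ at $z$ is a known function $\iota_{x,z}$ of $Y(x)$. Therefore

$$P_z(X=x,Y=y)=\pi_x(y)\,\iota_{x,z}(y).$$

In any model for these data, $Y(x)$ has law $\pi_x$, because everyone takes $x$ at the added value. The display then forces $\mathbf 1\{X(z)=x\}=\iota_{x,z}(Y(x))$ almost surely. So the model's own sign vectors have marginals $\pi_1,\pi_2,\pi_3$.

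Conversely, thresholds and a finitely supported $\xi$ with these marginals give a model. It suffices to make the utility of each treatment that nobody takes at $z$ sufficiently low.

*Step 2: The lines.* Take a graph with vertices $1,\dots,n$. For each vertex $v$ and direction $k$, create an *inner* line $I_{v,k}$ and an *outer* line $O_{v,k}$. Let $T_v$ be the crossing of the three inner lines. For a color $j\in\{1,2,3\}$, obtain $T_{v,j}$ from $T_v$ by replacing $I_{v,j}$ with $O_{v,j}$.

For each edge $v<v'$ and color $j$, write $q=(v,v',j)$ and create lines $M_{q,1},M_{q,2},M_{q,3}$ of directions $1,2,3$. Let $C_{q,0}$ be their crossing. For $k=1,2,3$, let $C_{q,k}$ consist of $M_{q,k}$, the line of $T_{v,j}$ of direction $k+1$, and the line of $T_{v',j}$ of direction $k+2$. All thresholds satisfy

$$\tau(T_{v,j})+\tau(T_{v',j})=\sum_{k=1}^3\tau(C_{q,k})-\tau(C_{q,0}).\tag{9}$$

This is the cancellation behind the Thomsen condition of conjoint measurement (Krantz et al., 1971).

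Define reference thresholds $\tau^0$ as follows, with $N_v=10^{v+1}n$:

$$\tau^0(I_{v,1})=\tau^0(I_{v,2})=N_v,\qquad\tau^0(I_{v,3})=-2N_v-v,\qquad\tau^0(O_{v,k})=\tau^0(I_{v,k})+v.$$

Determine $\tau^0(M_{q,k})$ by $\tau^0(C_{q,k})=0$. Then $\tau^0$ also vanishes on every $T_{v,j}$ and $C_{q,0}$.

Each threshold lies within $2n$ of a number $\alpha N_v$ (for a vertex) or $\alpha N_v+\alpha'N_{v'}$ (for an edge), with $|\alpha|,|\alpha'|\in\{1,2\}$. For different vertices or edges these numbers differ by at least $100n$. The three lines of one edge and one direction have the distinct relative offsets $0,-v,-v'$. So lines of the same direction have distinct thresholds, and none lies between $I_{v,k}$ and $O_{v,k}$.

Call each pair $\{I_{v,k},O_{v,k}\}$, and each single line $M_{q,k}$, a *block*. In each direction, add a line midway between consecutive blocks. A unit's signs on the added lines then assign it to one block in each direction.

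*Step 3: The data.* If $\tau^0(T)=0$, the three lines of $T$ meet at a point $\xi_T$. For $\sigma\in\{+,-\}^3$, let $[T,\sigma]$ be the sign vector that equals $\sigma$ on $T$ and equals the reference sign of $\xi_T$ on every other line. Call $\sigma$ *even* or *odd* according to its number of minus signs.

Consider $[T_{v,j},\sigma]$, where $\sigma$ is $-$ in direction $j$ and $+$ elsewhere. This vector is $+$ on the inner lines of $v$ and $-$ on its outer lines. By Step 2 it does not depend on $j$. Denote it by $\omega_v$.

For any coloring $\chi$, proper or not, form the following list.

- For each $q$: the vectors $[C_{q,k},+++]$ for $k=1,2,3$, and $[C_{q,0},---]$.
- For each $v$: the four even vectors at $T_{v,j}$ for each $j\ne\chi(v)$, and the three odd vectors at $T_{v,\chi(v)}$ other than $\omega_v$.

Let $\pi$ be uniform on the list. The four even and the four odd patterns coincide once any one direction is deleted. (This switch is familiar from three-way tables; see Irving and Jerrum, 1994, for hardness in the integer case.) Since $\omega_v$ does not depend on $\chi$, neither do $\pi_1,\pi_2,\pi_3$.

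The data from Step 1 thus depend only on the graph. They are computable in polynomial time, and their common denominator is linear in the size of the graph.

*Step 4: A proper coloring gives a model.* Let $\chi$ be proper, and take $\tau=\tau^0+s\zeta$ with $s>0$ small. Set $\zeta(O_{v,j})=1$ if $j=\chi(v)$ and $-5$ otherwise. Set $\zeta=0$ on inner and added lines. Choose $\zeta(M_{q,k})$ so that $\zeta(C_{q,k})=-1$.

The ends of an edge have different colors, so (9) gives $\zeta(C_{q,0})\ge-3-(1-5)=1$. Every listed pattern is therefore attainable on its crossing $T$, at a point within $O(s)$ of $\xi_T$. For small $s$ that point has the required signs on all other lines. By Step 1 the data are consistent.

*Step 5: A model gives a proper coloring.* Scale mass so that each listed vector has mass one. The vector $[C_{q,k},+++]$ is the only listed vector in block $M_{q,k}$ with sign $+$ on that line. The two marginals that include direction $k$ therefore force the model to give this entire vector mass one. The same holds for $[C_{q,0},---]$, using sign $-$ on $M_{q,1}$. Hence $\tau(C_{q,k})<0<\tau(C_{q,0})$, and (9) yields

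$$\tau(T_{v,j})+\tau(T_{v',j})<0\quad\text{for every edge and color.}\tag{10}$$

Remove these units. By the remaining marginals, the three blocks of every other unit belong to a single vertex $v$. The units of $v$ have the same marginals as its eleven listed vectors. Restrict attention to them.

For signs $\sigma_k=\pm1$, the indicator that all three agree is $(1+\sigma_1\sigma_2+\sigma_1\sigma_3+\sigma_2\sigma_3)/4$. So the marginals determine the mass with equal signs on a crossing. From the list, this mass is $1$ on each $T_{v,j}$ and $2$ on $T_v$. The marginals also show that no unit is $+$ on two outer lines, and that $+$ on $O_{v,j}$ implies $+$ on $I_{v,j}$.

Suppose that $\tau(T_{v,j})\le0$ for all three $j$. Then each event "$+++$ on $T_{v,j}$" has mass one. These three events are disjoint and imply $+++$ on $T_v$, which has mass at most two. This is a contradiction.

So each $v$ has a color $j$ with $\tau(T_{v,j})>0$. By (10), these colors form a proper coloring. ∎

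### A.3 Proofs for Section 5

Write $\nabla^k\phi_x[v_1,\dots,v_k]$ for the $k$-th derivative at $p^0$ in directions whose coordinates sum to zero. Then

$$g_{xi}=\nabla\phi_x[v_i(w)],\qquad\text{where }v_i(w)=\sum_{t\ne i}w_{it}(e_t-e_i).\tag{11}$$

**Lemma A.2.** Suppose that a Roy model generates the data for all $p$ in an open neighborhood $\Omega$ of $p^0$. Then there are a convex function $W$ on $\mathbb R^L$, with $W(u+c\mathbf 1)=W(u)+c$, and an open set $N$ such that:

1. $W$ is not locally affine on $N$;
2. for almost every $u\in N$, we have $\nabla W(u)\in\Omega$ and, for all $x$ and $B$,
$$\int_B\phi_x(y;\nabla W(u))\,d\mu=\mathbb P\big[\epsilon_t-\epsilon_x<u_x-u_t\ \ \forall t\ne x,\ \ Y(x)\in B\big].\tag{12}$$

*Proof.* Let $W(u)=\mathbb E[\max_x(u_x+\epsilon_x)-\max_x\epsilon_x]$. By Fubini's theorem, ties have probability zero at almost every $u$. Wherever they do, $W$ is differentiable and $\nabla W(u)$ is the vector of choice probabilities.

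Let $N=\{u:\partial W(u)\subset\Omega\}$. This set is open because the subdifferential is upper semicontinuous. It contains $u(z)$ whenever $p(z)\in\Omega$, so $\nabla W$ takes uncountably many values on $N$. This proves part 1.

If $u\in N$ has no ties, it has the same choice probabilities as some $u(z)$. The argument for part 3 of Lemma 2.1 shows that the two induce the same choices almost surely. This gives (12). ∎

**Proof of Theorem 5.1, part 1.** Apply Lemma A.2 with $\Omega$ a ball of small radius $r$. There is a nonnegative $\beta\in C_c^\infty(N)$ with $\Lambda=\int W\nabla^2\beta\ne0$. The matrix $\Lambda$ is symmetric and its rows sum to zero. Put $w_{it}=-\Lambda_{it}$ for $i\ne t$.

Fix $i$ and let $\Delta(u)=\nabla W(u-se_i)-\nabla W(u)$. Its coordinates other than $i$ are nonnegative, so $\|\Delta\|_1=-2\Delta_i$. Integration by parts shows that $s^{-1}\int\beta\Delta\to v_i(w)$ as $s\downarrow0$. In particular $w\ge0$. Scale $\beta$ so that the weights sum to one.

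For $x\ne i$, the right side of (12) weakly rises when $u_i$ falls. By Assumption 5.1, for small $s$ and almost every $u$ in the support of $\beta$,

$$0\le\int_B\nabla\phi_x[\Delta(u)]\,d\mu+Cr\,\|\Delta(u)\|_1,$$

where $C$ does not depend on $r$ or $B$. Multiply by $\beta/s$, integrate, and let $s\downarrow0$. This gives $\int_Bg_{xi}\,d\mu\ge-2Cr$. Finally let $r\to0$ along a sequence on which $w$ converges. ∎

**Proof of Theorem 5.1, part 2.** The weights are positive, since $w_{xx'}=\int g_{xx'}\,d\mu$. If $x'$ minimizes $\theta_x(\cdot,y)$ over $\mathcal X\setminus\{x\}$, then (6) gives $g_{xx'}(y)\le w_{xx'}\theta_x(x',y)$. So the local IV densities are bounded below by a positive constant. Null sets of $y$ are ignored throughout.

*Step 1: Reduction to derivatives at one point.* Suppose we have tastes that produce no ties near $u=0$. Suppose their choice probabilities $\mathcal P(u)$ are smooth there, with $\mathcal P(0)=p^0$ and a Jacobian of rank $L-1$. Suppose also that

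$$H_{x,S}(y)=(-1)^{|S|}\,\partial_S\big[\phi_x(y;\mathcal P(u))\big]_{u=0}$$

is bounded below by a positive constant for all nonempty $S\subseteq\mathcal X\setminus\{x\}$. Here $\partial_S$ differentiates once in each $u_i$ with $i\in S$. I show that the data are then locally consistent.

Fix $x$. Put $\nu=(u_x-u_t)_{t\ne x}$, $V=(\epsilon_t-\epsilon_x)_{t\ne x}$ and $G(y;\nu)=\phi_x(y;\mathcal P(u))$. By Assumption 5.1, all mixed derivatives $\partial_SG$ in $\nu$ are nonnegative on a box $[-r,r]^{L-1}$ that does not depend on $y$.

Define a measure $\gamma$ on the product of this box with $\mathcal Y$. For each $S\subseteq\mathcal X\setminus\{x\}$, including the empty set, it has density $\partial_SG$ on the face where the coordinates outside $S$ equal $-r$. By the fundamental theorem of calculus,

$$\gamma(\{\nu'\le\nu\}\times B)=\int_BG(y;\nu)\,d\mu.$$

For $B=\mathcal Y$ this equals $\mathbb P[V\le\nu]$. So the first marginal of $\gamma$ is the law of the coordinatewise maximum $V\vee(-r)$, restricted to the event $V\le r$. On that event, draw $Y(x)$ from the conditional law under $\gamma$ given $V\vee(-r)$. Draw it arbitrarily otherwise.

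Doing this for every $x$ produces the sub-densities $\phi_x(y;\mathcal P(u))$ for all small $u$. The inverse function theorem supplies a utility vector for every $p$ near $p^0$.

*Step 2: The tastes.* Mix groups that each consider only a set $T$ of treatments. Tastes outside $T$ are one less than the smallest taste in $T$, so those treatments are not chosen near $u=0$. Let $s>0$ be small.

- If $|T|=n\ge3$, the group is a logit on $T$ with scale $s$ and mass $\kappa_Ts^{n-1}n^n/(n-1)!$. The constants $\kappa_T>0$ are chosen in Step 3.
- If $T=\{i,j\}$, the mass choosing $i$ is $F_{ij}(u_i-u_j)$, where $F_{ij}$ is smooth and nondecreasing. Any values $F_{ij}'(0)>0$ and $F_{ij}''(0)$ are possible with total mass at most $s$.
- The singletons receive the masses that make $\mathcal P(0)=p^0$. These are positive for small $s$.

Let $v_S=(-1)^{|S|}\partial_S\mathcal P(0)$, and let $\bar e_S$ be the average of $e_i$ over $i\in S$. The logit group $T$ contributes to $v_S$ as follows.

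- It contributes zero unless $S\subseteq T$.
- It contributes zero if $S=T$, because its coordinates in $T$ are equal by symmetry and sum to zero.
- It contributes $\kappa_T(e_t-\bar e_S)$ if $T\setminus S=\{t\}$. Coordinate $t$ follows by differentiation and the others by symmetry.
- It contributes $O(s)$ if $|T|\ge|S|+2$.

The pair $\{i,j\}$ contributes $F_{ij}'(0)(e_j-e_i)$ to $v_{\{i\}}$, the opposite vector to $v_{\{j\}}$, and $F_{ij}''(0)(e_j-e_i)$ to $v_{\{i,j\}}$.

Logit Jacobians are symmetric. We can therefore choose $F_{ij}'(0)=w_{ij}-O(s)$ so that $v_{\{i\}}=v_i(w)$ exactly. Then the Jacobian has rank $L-1$, and $H_{x,\{i\}}=g_{xi}$. This settles $L=2$.

*Step 3: Higher derivatives.* By the chain rule,

$$H_{x,S}=\nabla\phi_x[v_S]+\sum\nabla^k\phi_x[v_{S_1},\dots,v_{S_k}],\tag{13}$$

where the sum runs over partitions of $S$ into $k\ge2$ blocks. For $S=\mathcal X\setminus\{x\}$, the first term is $\kappa_{\mathcal X}$ times the average of $\theta_x(i,y)$ over $i\in S$. For $L=3$ it thus suffices to take $F_{ij}''(0)=0$ and $\kappa_{\mathcal X}$ large.

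For $L=4$, put $\kappa_{\{i,j,k\}}=R\sqrt{w_{ij}w_{ik}w_{jk}}$. Fix $\{i,j\}$ with complement $\{k,l\}$. The ratio $\kappa_{\{i,j,k\}}/\kappa_{\{i,j,l\}}$ is the geometric mean of $w_{ik}/w_{il}$ and $w_{jk}/w_{jl}$, so it lies between them. Hence there are $\alpha,\alpha'\ge0$, not both zero and independent of $R$, with

$$\kappa_{\{i,j,t\}}=R(\alpha w_{it}+\alpha'w_{jt}),\qquad t=k,l.$$

Up to $O(s)$, the vectors $v_{\{i,j\}}$ and $R(\alpha v_i(w)+\alpha'v_j(w))$ agree in coordinates $k$ and $l$. Both sum to zero, so their difference is a multiple of $e_j-e_i$. Choose $F_{ij}''(0)$ to cancel it. Then

$$H_{x,\{i,j\}}=R(\alpha g_{xi}+\alpha'g_{xj})+\nabla^2\phi_x[v_i(w),v_j(w)]+O(s).$$

Choose $R$ so that the limit as $s\to0$ is uniformly positive. For $|S|=3$, the limit of the sum in (13) does not involve $\kappa_{\mathcal X}$, so next choose $\kappa_{\mathcal X}$ large. Finally choose $s$ small. Step 1 now applies. ∎

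**Proof of Theorem 5.1, part 3.** Let $w_{xy}=2$ on the edges of the cycle $1,2,3,4,5$, and $w_{xy}=1$ on all other pairs. Define

$$(Jh)_x=\sum_{y\ne x}w_{xy}(h_y-h_x).$$

Identify vectors $h$ that differ by a constant, and put $\|h\|=\max h-\min h$. Then $p=p^0+Jh$ gives coordinates around the uniform vector $p^0$.

*Step 1: An algebraic fact.* Suppose that for each pair $\{i,j\}$ we are given $V^{ij}=\alpha_{ij}e_i+\alpha_{ji}e_j$ with $\alpha_{ij},\alpha_{ji}\ge0$. Suppose that

$$\kappa_{ijt}=(JV^{ij})_t=\alpha_{ij}w_{it}+\alpha_{ji}w_{jt}$$

is symmetric in distinct $i,j,t$. I claim that every $V^{ij}$ is zero.

The edge $\{1,2\}$ gives $\kappa_{123}+\kappa_{125}=3\kappa_{124}$. The diagonal $\{1,3\}$ gives $\kappa_{134}+\kappa_{135}=\frac32\kappa_{123}$. Let $\Sigma$ be the sum of $\kappa$ over the five consecutive triples of the cycle, and $\Sigma'$ the sum over its other five triples. Summing over rotations gives

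$$2\Sigma=3\Sigma',\qquad2\Sigma'=\tfrac32\Sigma.$$

So $\Sigma=\Sigma'=0$. If one $\kappa_{ijt}$ vanishes, then $\alpha_{ij}=\alpha_{ji}=0$, and $\kappa$ vanishes on every triple containing $i$ and $j$. This propagates to all triples and proves the claim.

*Step 2: The data.* Let $\mathcal Y$ have $L-1$ points. Under treatment $x$, label them by the treatments $y\ne x$. For a small $\lambda>0$, put

$$\phi_x(y;p)=(1-\lambda)\Big[\frac1{L(L-1)}+w_{xy}(h_y-h_x)\Big]+\frac{\lambda p_x}{L-1}+q_{xy}(h),$$

$$q_{xy}(h)=\sum_{\{i,j\}\not\ni x}c^y_{ij}\,(h_i-h_x)(h_j-h_x).$$

The sum is over pairs of distinct treatments, with $c^y_{ij}=(L-3)/2$ if $y\in\{i,j\}$ and $c^y_{ij}=-1$ otherwise.

These functions sum over $y$ to $p_x$ and are positive near $p^0$. Since $v_i(w)=Je_i$, equation (11) gives

$$g_{xi}(y)=w_{xi}\Big[(1-\lambda)\mathbf 1\{y=i\}+\frac{\lambda}{L-1}\Big]>0.$$

So the strict condition holds.

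*Step 3: Finite differences.* Suppose that the data are locally consistent. Apply Lemma A.2 with $\Omega\subset\{\|h\|<\lambda\}$, and let $h(u)$ be the coordinates of $\nabla W(u)$. All constants below depend only on $L$.

For $i\ne j$ and $s>0$, put

$$A=h(u-se_i)-h(u),\qquad A'=h(u-se_j)-h(u),$$

$$V=h(u-se_i-se_j)-h(u)-A-A'.$$

The following statements hold for almost every $u$ such that all four points lie in $N$.

By (12), $\phi_x$ weakly rises when $u_i$ falls, for $x\ne i$. This gives $w_{xy}(A_y-A_x)\ge-O(\lambda)\|A\|$ for all $x\ne i$ and $y\ne x$. Hence $A=\|A\|(e_i+O(\lambda))$. Likewise $A'=\|A'\|(e_j+O(\lambda))$.

For $x\notin\{i,j\}$, the mixed second difference of (12) is a probability, so it is nonnegative. Therefore

$$w_{xy}(V_y-V_x)+\nabla^2q_{xy}[A,A']\ge-O(\lambda)\|V\|.\tag{14}$$

If also $y\notin\{i,j\}$, then $\nabla^2q_{xy}[A,A']=-\|A\|\|A'\|(1+O(\lambda))$. Adding (14) for $(x,y)$ and $(y,x)$ gives

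$$\|A\|\,\|A'\|\le O(\lambda)\|V\|.\tag{15}$$

Substituting (15) into (14) shows that every $V_x$ with $x\notin\{i,j\}$ is within $O(\lambda)\|V\|$ of $\min V$. For small $\lambda$ it follows that $\|V\|\le2\ell_{ij}(V)$, where

$$\ell_{ij}(V)=V_i+V_j-\frac2{L-2}\sum_{x\notin\{i,j\}}V_x.$$

So, for some constant $C$, the vector $V$ lies in the closed convex cone

$$\mathcal C^\lambda_{ij}=\{V:\ V_y-V_x\ge-C\lambda\,\ell_{ij}(V)\ \text{ for all }x\notin\{i,j\}\text{ and all }y\}.$$

*Step 4: Contradiction.* Take a nonnegative $\beta\in C_c^\infty(N)$. Integrate $V$ against $\beta/s^2$ and let $s\downarrow0$. This gives

$$V^{ij}=\int h\,\partial_i\partial_j\beta\in\mathcal C^\lambda_{ij}.$$

Moreover, $(JV^{ij})_t=-\int W\,\partial_i\partial_j\partial_t\beta$ is symmetric in $i,j,t$.

For sufficiently small $\lambda$, the only family $(V^{ij})$ with these two properties is zero. Otherwise, normalized families would converge, along a sequence $\lambda\to0$, to a nonzero symmetric family in the cones $\mathcal C^0_{ij}=\{\alpha e_i+\alpha'e_j:\alpha,\alpha'\ge0\}$. That would contradict Step 1. The required bound on $\lambda$ depends only on $L$, so we may impose it in Step 2.

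Thus $\partial_i\partial_j\nabla W=0$ on $N$ in the sense of distributions, for all $i\ne j$. Since $\sum_j\partial_j\nabla W=0$, the same holds for $i=j$. So $\nabla W$ is locally affine on $N$.

By Lemma A.2, $\nabla W$ is nonconstant on some ball in $N$. The Hessian has zero row sums, so $\partial_i\partial_jW\ne0$ on that ball for some $i\ne j$. There, for small $s$, the vectors $A$ and $A'$ are nonzero while $V=0$. This contradicts (15). ∎

**Proof of Corollary 5.1.** The two local IV densities of each treatment are distinct and both integrate to one, so $0<\rho_{xx'}<\infty$. For $w\ge0$, equation (6) gives

$$\operatorname*{ess\,inf}_y\frac{g_{xx'}(y)}{\theta_x(x',y)}=w_{xx'}-\rho_{xx'}w_{x'x''}.$$

Part 1 of Theorem 5.1 therefore yields a nonzero $w\ge0$ that satisfies the six inequalities $w_{xx'}\ge\rho_{xx'}w_{x'x''}$. These force all three weights to be positive. Multiplying the inequalities around the three cycles of length two and the two cycles of length three gives (7).

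Conversely, if (7) is strict, it still holds after every $\rho_{xx'}$ is multiplied by some $1+s>1$. In logarithms, the six inequalities are then difference constraints with no positive cycle, so they have a solution. That solution satisfies the original inequalities strictly, and part 2 of Theorem 5.1 applies. ∎
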